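# A SHORT CONVERGENCE PROOF FOR THE DAVIDSON METHOD WITH BOUNDED, UNIFORMLY POSITIVE DEFINITE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix, Philippe, and Sadkane proved that the Ritz values of the restarted block Davidson method for a symmetric matrix tend to eigenvalues, and that the Ritz vectors accumulate only at eigenvectors, when the preconditioners are uniformly bounded and uniformly positive definite. A shorter proof of their general theorem is given. Its main step applies Pythagoras' theorem to the image of a Ritz vector under the next projected matrix. Boundedness of the new directions, which the original proof uses and which follows from the original hypotheses for symmetric preconditioners, is made explicit. An example shows that it cannot be omitted for nonsymmetric ones.

**Key words.** Davidson method, Lanczos method, Rayleigh–Ritz procedure, restarting, preconditioner

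**AMS subject classification.** 65F15

## 1. Introduction.

Projection methods approximate some extreme eigenpairs of a large symmetric matrix $A$ by its Ritz pairs over a sequence of small subspaces. In the method of Davidson [6], taken in block form, one step is as follows.

1. Extract the $l$ largest Ritz pairs from the current subspace.
2. Apply a preconditioner to each of their residuals.
3. Append the resulting vectors to the subspace or, at a restart, to the $l$ Ritz vectors alone.

Because of the restarts the subspaces need not fill the whole space, and convergence requires a proof. Crouzeix, Philippe, and Sadkane gave one in [5, Theorem 2.1]. For each index $i$ they form a bordered matrix of order $i+1$ from $i$ Ritz vectors and a normalized new direction. They locate its leading eigenvalues between the old and the new Ritz values, and then combine two identities, for its Frobenius norm and for its trace, to show that the border tends to zero.

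Saad [11, Chap. 8] presents the result for one Ritz pair. Aishima builds on the argument of [5] to treat the restarted Lanczos and Jacobi–Davidson methods [1], and in [2] he proves a variant of the theorem for shift-and-invert methods. We know [2] only through its abstract, which announces a key lemma and a very simple proof of that variant. We therefore cannot compare the two arguments in detail, and we claim no priority for the intermediate inequality (3) below. Rates of convergence, which are a different goal, are studied in [3], [8], [9].

The proof given here keeps the plan of [5]: the growth of the Ritz values controls a component of the residual, and the positivity of the preconditioner then controls the whole residual. The simplification concerns the first half, where most of the work lies. We make $A$ positive semidefinite by a shift and use the *square* of the projected matrix. A one-line inequality then handles all $l$ pairs at once, and the bordered matrices, their eigenvalues, and the two identities disappear. The ingredients are classical. The shift is a standard device (see, e.g., [4]), and the trace inequality that we use is Ky Fan's [7].

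The theorem is proved in §2. In §3 we apply the argument to the algorithm above, and we show that a boundedness condition which is tacit in the statement of [5] cannot be removed.

**Notations and general assumptions.** The matrix $A$ is real symmetric of order $n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The norm is the Euclidean one. We seek the largest eigenvalues; for the smallest, replace $A$ by $-A$.

For $k\ge1$, let $\mathcal V_k$ be a subspace of $\mathbf R^n$ of dimension at least $l$. The columns of $V_k$ form an orthonormal basis of it, and $P_k=V_kV_k^t$ is the orthogonal projector onto it. The Ritz values $\lambda_{k,1}\ge\dots\ge\lambda_{k,l}$ are the $l$ largest eigenvalues of $H_k=V_k^tAV_k$. If $y_{k,i}$ are corresponding orthonormal eigenvectors, the Ritz vectors are $x_{k,i}=V_ky_{k,i}$. The residuals

$$r_{k,i}=(A-\lambda_{k,i}I)x_{k,i}=(I-P_k)Ax_{k,i}$$

lie in $\mathcal V_k^\perp$ and have norm at most $\|A\|$. The preconditioners $C_{k,i}$ are real matrices of order $n$. The index $i$ always ranges over $1,\dots,l$.

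Write $\theta_i(S)$ for the $i$th largest eigenvalue of a symmetric matrix $S$. We need one half of Cauchy's interlace theorem [10]: if $X$ has $l$ orthonormal columns, then

$$\theta_i(X^tSX)\le\theta_i(S). \tag{1}$$

Indeed, the images under $X$ of the first $i$ eigenvectors of $X^tSX$ span a space of dimension $i$. This space contains a unit vector $v$ orthogonal to the first $i-1$ eigenvectors of $S$, and $v^tSv$ lies between the two sides of (1).

## 2. Proof of convergence.

THEOREM 2.1 (Crouzeix, Philippe, and Sadkane). *Suppose that $x_{k,i}\in\mathcal V_{k+1}$ for all $k$ and $i$. Then each sequence $\{\lambda_{k,i}\}_k$ is nondecreasing and has a finite limit $\mu_i$.*

*Suppose also that*

(i) *there are $K_1,K_2>0$ such that $K_1\|v\|^2\le v^tC_{k,i}v\le K_2\|v\|^2$ for all $k$, $i$, and $v\in\mathcal V_k^\perp$;*

(ii) *the vector $w_{k,i}=(I-P_k)C_{k,i}r_{k,i}$ lies in $\mathcal V_{k+1}$ for all $k$ and $i$;*

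*and that the $C_{k,i}$ are symmetric or, more generally, that the $w_{k,i}$ are uniformly bounded. Then $r_{k,i}\to0$, the limit $\mu_i$ is an eigenvalue of $A$, and every accumulation point of $\{x_{k,i}\}_k$ is an eigenvector for $\mu_i$.*

The last assumption is not printed in the statement of [5], but the proof given there asserts and uses the boundedness of the $w_{k,i}$. Without it the statement is false (§3.2).

*Proof.* Adding a multiple of $I$ to $A$, with the $C_{k,i}$ held fixed, translates the eigenvalues and the Ritz values and leaves $x_{k,i}$, $r_{k,i}$, and $w_{k,i}$ unchanged. We may thus assume that $A$ is positive semidefinite.

Fix $k$, and let $X=[x_{k,1},\dots,x_{k,l}]$ and $B=P_{k+1}AP_{k+1}$. The eigenvalues of $B$ are those of $H_{k+1}$, which are nonnegative, completed by zeros. Hence

$$\theta_i(B)=\lambda_{k+1,i},\qquad \theta_i(B^2)=\lambda_{k+1,i}^2 . \tag{2}$$

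Since $P_{k+1}X=X$, we have $X^tBX=X^tAX=\operatorname{diag}(\lambda_{k,1},\dots,\lambda_{k,l})$. So (1) gives $\lambda_{k,i}\le\lambda_{k+1,i}\le\|A\|$, which proves the first statement.

Next, $Bx_{k,i}=\lambda_{k,i}x_{k,i}+P_{k+1}r_{k,i}$, and the two terms are orthogonal because $x_{k,i}^tP_{k+1}r_{k,i}=x_{k,i}^tr_{k,i}=0$. Pythagoras' theorem, followed by (1) and (2) for $B^2$, gives

$$\sum_{i=1}^l\left(\lambda_{k,i}^2+\|P_{k+1}r_{k,i}\|^2\right)=\operatorname{trace}(X^tB^2X)\le\sum_{i=1}^l\lambda_{k+1,i}^2 . \tag{3}$$

As the Ritz values converge, $P_{k+1}r_{k,i}\to0$.

Now use (i) and (ii). Since $r_{k,i}\in\mathcal V_k^\perp$ and $w_{k,i}\in\mathcal V_{k+1}$,

$$K_1\|r_{k,i}\|^2\le r_{k,i}^tC_{k,i}r_{k,i}=r_{k,i}^tw_{k,i}\le\|P_{k+1}r_{k,i}\|\,\|w_{k,i}\| . \tag{4}$$

If $C_{k,i}$ is symmetric, then so is $(I-P_k)C_{k,i}(I-P_k)$, and its eigenvalues lie in $[0,K_2]$, whence $\|w_{k,i}\|\le K_2\|r_{k,i}\|\le K_2\|A\|$. The $w_{k,i}$ are thus bounded under either form of the last assumption, and (4) yields $r_{k,i}\to0$.

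Finally, the unit vectors $\{x_{k,i}\}_k$ have at least one accumulation point. Any such point $x$ is a unit vector, and passing to the limit in $r_{k,i}=(A-\lambda_{k,i}I)x_{k,i}$ gives $Ax=\mu_ix$. □

As in [5], the restarted block Lanczos method is a special case. Each of its cycles builds the space spanned by the columns of $X,AX,\dots,A^{p-1}X$, where $X$ holds the $l$ Ritz vectors of the preceding cycle.

COROLLARY 2.2. *If $p\ge2$, the conclusions of Theorem 2.1 hold for the Ritz pairs obtained at the ends of the cycles of the restarted block Lanczos method.*

*Proof.* Let $\mathcal V_k$ be the space built in cycle $k$, and take $C_{k,i}=I$. Then $\mathcal V_{k+1}$ contains $x_{k,i}$ and $Ax_{k,i}$, and hence $w_{k,i}=r_{k,i}$. □

*Remarks.* 1. For symmetric preconditioners satisfying (i) and (ii), inequality (4) gives $\|r_{k,i}\|\le(K_2/K_1)\|P_{k+1}r_{k,i}\|$. Summing (3) over $k$ for the matrix $A-\lambda_nI$, we obtain

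$$\sum_{k\ge1}\sum_{i=1}^l\|r_{k,i}\|^2\le l\left(\frac{K_2}{K_1}\right)^2(\lambda_1-\lambda_n)^2 .$$

A bound of this kind can also be extracted from the proof in [5].

2. Neither here nor in [5] is it asserted that $\mu_i=\lambda_i$, since all the subspaces may be orthogonal to a wanted eigenvector.

## 3. The generalized Davidson method.

**3.1. Convergence.** In the algorithm of §1, the space $\mathcal V_{k+1}$ always contains $x_{k,i}$ and $t_{k,i}=C_{k,i}r_{k,i}$. At a restart, nothing forces it to contain $w_{k,i}=t_{k,i}-P_kt_{k,i}$. This causes no difficulty, because (4) does not require the new direction to be orthogonal to $\mathcal V_k$.

COROLLARY 3.1. *Suppose that the matrices $C_{k,i}$ satisfy* (i) *and are uniformly bounded in norm, and that $\mathcal V_{k+1}$ contains $x_{k,i}$ and $t_{k,i}$ for all $k$ and $i$. Then the conclusions of Theorem 2.1 hold, wherever the restarts occur.*

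*Proof.* The vectors $t_{k,i}$ are bounded, and (4) holds with $t_{k,i}$ in place of $w_{k,i}$. The rest of the proof is unchanged. □

**3.2. Example of nonconvergence.** Assumption (i) says nothing about the skew-symmetric part of $C_{k,i}$. We show that (i) and (ii) do not suffice when that part is left free.

Let $n=4$, $l=1$, and $A=ee^t$ with $\|e\|=1$, so that the eigenvalues of $A$ are $0$ and $1$. We drop the index $i$ and write $\rho_k$ for $\lambda_{k,1}$. Since $P_kAP_k=(P_ke)(P_ke)^t$, whenever $P_ke\neq0$ we have

$$\rho_k=\|P_ke\|^2,\qquad x_k=\frac{P_ke}{\sqrt{\rho_k}},\qquad r_k=\sqrt{\rho_k}\,(I-P_k)e .$$

We construct planes $\mathcal V_k$ with $\rho_k=\frac12-2^{-k-1}$. Start from any plane with $\|P_1e\|^2=\frac14$. Given $\mathcal V_k$, the projection of $e$ onto the plane $\mathcal V_k^\perp$ has squared norm $1-\rho_k>\frac12$. As $z$ runs over the unit circle of that plane, $(e^tz)^2$ takes every value in $[0,1-\rho_k]$. Choose a unit vector $z_k\in\mathcal V_k^\perp$ with $(e^tz_k)^2=2^{-k-2}$, and set $\mathcal V_{k+1}=\operatorname{Span}(x_k,z_k)$. Then

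$$\rho_{k+1}=(e^tx_k)^2+(e^tz_k)^2=\rho_k+2^{-k-2}=\tfrac12-2^{-k-2},$$

as required. Because $r_k^tz_k=\sqrt{\rho_k}\,e^tz_k\ne0$, we may define

$$C_k=I+\frac{z_kr_k^t-r_kz_k^t}{r_k^tz_k}.$$

We have $v^tC_kv=\|v\|^2$ for every $v$, so (i) holds with $K_1=K_2=1$. Moreover,

$$C_kr_k=\frac{\|r_k\|^2}{r_k^tz_k}\,z_k\in\mathcal V_k^\perp\cap\mathcal V_{k+1},$$

so (ii) holds as well. Yet $\rho_k\to\frac12$, which is not an eigenvalue of $A$.

## 4. Conclusion.

The convergence theorem of [5] comes down to two inequalities. By (3), keeping the Ritz vectors is enough to make the projection of each residual onto the next subspace tend to zero. By (4), a bounded and uniformly positive definite preconditioner then forces the residual itself to tend to zero.
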